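\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\norm}[1]{\|#1\|}

\title{How Much Interaction Do Locally Private\\ Generalized Linear Bandits Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for generalized linear contextual bandits under local differential privacy (LDP) keep revising the questions they put to users. We determine, up to constant factors, how often this has to happen when contexts are i.i.d.\ and the regret may depend polynomially on the dimension and on $\log T$. Without privacy, $O(1)$ batches give regret $T^\gamma$ for any fixed $\gamma>1/2$, and $O(\log\log T)$ batches give $\sqrt T$. Under LDP the answer depends on the smoothness of the link function, even though the link is known. For the links considered by Zheng et al.\ (2020), $\Theta(\log T)$ batches are necessary and sufficient for \emph{every} exponent $\gamma\in[1/2,1)$. For links with any fixed number $q\ge2$ of bounded derivatives, the answer is $\Theta(\log\log T)$ when $1/2<\gamma<1$ and $\Theta((\log\log T)^2)$ when $\gamma=1/2$. For links with a geometrically convergent power series, such as the logistic link, the non-private counts suffice. The lower bounds use two actions per user and an exactly specified model in which each batch can uncover only one more digit of the parameter.
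\end{abstract}

\section{Introduction}

A contextual bandit learns from the features and reactions of individual users, and both can be sensitive. Local Differential Privacy (LDP) \cite{klnrs} lets each user choose an action on her own device and report only a randomized message. Zheng et al.\ \cite{zheng} introduced this setting for linear and generalized linear rewards and obtained regret $\tilde O(T^{3/4}/\varepsilon)$. Later work reached $\sqrt T$, first under diversity conditions on the contexts \cite{han} and then without them \cite{lsw,cr}. For generalized linear rewards and arbitrary i.i.d.\ contexts, Chen et al.\ \cite{clrs} give an efficient algorithm with regret $\tilde O(d^{5/2}\sqrt T/\varepsilon)$.

These guarantees rely on a second resource, interaction. Zheng et al.\ observed that a nonlinear link is a serious obstacle under LDP, because the model cannot in general be fitted efficiently from reports collected in one pass. They avoided the obstacle by sending a new gradient query to every user. A deployed system would rather update its clients a handful of times. Without privacy this costs little, since $O(\log\log T)$ batches are enough for $\sqrt T$ regret in multi-armed, linear and generalized linear bandits \cite{perchet,gao,ruan,sawarni}.

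This leaves a basic question. How much interaction does a nonlinear link really require under LDP?

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|}
\hline
Privacy & Links & Regret $T^\gamma$, $\frac12<\gamma<1$ & Regret $\sqrt T$\\
\hline
LDP & $\cG_1$: slope bounded above and below & $\Theta(\log T)$ & $\Theta(\log T)$\\
\hline
LDP & $\cG_q$: also $q\ge2$ bounded derivatives & $\Theta(\log\log T)$ & $\Theta((\log\log T)^2)$\\
\hline
LDP & $\cG_\an$: also analytic on a disc & $\Theta(1)$ & $\Theta(\log\log T)$\\
\hline
None & any of the above & $O(1)$ & $O(\log\log T)$\\
\hline
\end{tabular}
\caption{Number of batches needed for a given regret, where the regret may carry a factor polynomial in $d$ and $\log T$. Definition \ref{def:attain} and Corollary \ref{cor:table} give the precise statement.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Our Contributions:} We answer this question with matching upper and lower bounds (Table \ref{tab}).

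\textbf{(1)} Under the link assumptions of \cite{filippi,zheng}, any regret bound $\mathrm{poly}(d)\,T^{\gamma}$ with $\gamma<1$ requires $\Omega(\log T)$ batches. This applies to the original $T^{3/4}$ rate, and equally to $T^{0.99}$. Conversely, a polynomial-time algorithm has regret $\tilde O(d^3\sqrt T/\varepsilon)$ with $O(\log T)$ batches.

\textbf{(2)} Suppose the link also has a bounded second derivative, as in \cite{llz}, or any fixed number of bounded derivatives. Then a constant number of batches still leaves regret $T^{1-o(1)}$, and $\sqrt T$ regret takes $\Theta((\log\log T)^2)$ batches. The square appears because a rare group of users becomes visible only late in the horizon, and a Newton-type iteration must then start afresh for that group.

\textbf{(3)} For a class of analytic links containing the logistic, probit and exponential links, privacy does not change the order of the batch counts. Thus the cost in (1) and (2) comes from limited smoothness, and nonlinearity alone does not cause it.

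Exploration does not cause the additional cost either. Our algorithm changes its action policy only $O(\log\log T)$ times for every link, and our lower bounds hold even if each user sees the rewards of all her actions.

\medskip\noindent\textbf{Comparison with Prior Work:} The LDP bandit papers above optimize regret without a budget on interaction. Sarmasarkar \cite{sarma} studies generalized linear bandits under shuffle and joint privacy, where a trusted party is available.

In supervised learning, Smith et al.\ \cite{stu} proved round lower bounds for optimization methods that access the loss only near their query points. Daniely and Feldman \cite{daniely} and Dagan and Feldman \cite{dagan} proved one-round lower bounds against all LDP protocols, and asked what happens with more rounds. Joseph et al.\ \cite{jmr} separated consecutive numbers of rounds using pointer chasing. Our lower bounds cover all protocols and a growing number of rounds, in a correctly specified regression model whose link has slope between $1/2$ and $3/2$.

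Several ingredients are borrowed. Hiding information behind a secret parity, and viewing a local randomizer as a family of bounded queries, go back to Kasiviswanathan et al.\ \cite{klnrs}. The division of the horizon into windows follows the batched bandit literature \cite{perchet,gao}. Our outer algorithm adapts the inverse-width weighting and elimination of \cite{clrs}, and the use of polynomial approximation under LDP is due to \cite{zmw}. The main new ingredients are the digit-masking construction of Section \ref{sec:lower} and the estimator of Section \ref{sec:pilot}, which halves the order of a moment at each stage.

\section{Preliminaries}

\textbf{Notations:} We write $\norm{x}_A=\sqrt{x^\top Ax}$, and $Ph$ for the mean of $h$ under $P$. The notation $\tilde O$ hides factors polylogarithmic in $T$ and $1/\delta$. Throughout, $T\ge100$ and $\varepsilon,\delta\in(0,1)$.

User $t\in[T]$ has a finite action set $\cX_t$ in the unit ball of $\mathbb R^d$. Playing $x\in\cX_t$ gives the reward $y=g(x^\top\theta^*)+\eta$, where $\eta\in[-1,1]$ has conditional mean zero. The link $g$ is known, and $\theta^*$ is an unknown vector with $\norm{\theta^*}\le1$. A user's \emph{record} consists of her action set and its potential rewards. Records are i.i.d.\ from an unknown distribution. The regret is
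\[
\Reg_T=\E\sum_{t=1}^T\Big(\max_{x\in\cX_t}g(x^\top\theta^*)-g(x_t^\top\theta^*)\Big).
\]

\begin{definition}[LDP algorithm with $M$ batches]
The server issues at most $M$ broadcasts, the first of them before user $1$. A broadcast assigns to every later user a randomized rule for choosing an action and then a message. Each user follows the latest broadcast. The time and content of a broadcast may depend on all earlier messages and on the server's randomness. The algorithm is $(\varepsilon,\delta)$-LDP if every resulting channel $Q$ from records to messages satisfies $Q_z(U)\le e^\varepsilon Q_{z'}(U)+\delta$ for all records $z,z'$ and all events $U$.
\end{definition}

Our lower bounds allow adaptive broadcast times, while our algorithm uses fixed ones. Its only privacy tool is the Gaussian mechanism \cite{dr}: if $\norm{F(z)}\le1$ for all $z$, then $F(z)+\mathcal N(0,\sigma^2\mathrm I)$ is $(\varepsilon,\delta)$-LDP for $\sigma=2\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

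Fix constants $0<\mu\le1/2$, $G\ge3/2$ and $L\ge2$, on which all implicit constants may depend. We consider three kinds of links on $[-1,1]$.
\begin{itemize}
\item $\cG_1$ consists of the continuously differentiable $g$ with $|g|\le G$ and $\mu\le g'\le G$.
\item For $q\ge2$, $\cG_q$ consists of the $g\in\cG_1\cap C^q$ whose derivatives of orders $2,\dots,q$ are bounded by $L$.
\item $\cG_\an$ consists of the $g\in\cG_2$ that extend holomorphically to $\{|z|<2\}$ with $|g|\le L$ there.
\end{itemize}

\begin{definition}\label{def:attain}
Fix $\varepsilon$ and let $\delta=T^{-2}$. A class of links \emph{attains exponent $\gamma$ with $M(T)$ batches} if there is a constant $C$ with the following property. For all $d$, $T$ and all $g$ in the class, some $(\varepsilon,\delta)$-LDP algorithm with $M(T)$ batches has $\Reg_T\le C(d\ln T)^CT^\gamma$ on every instance with link $g$.
\end{definition}

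\section{Lower Bounds on Interaction with LDP Guarantee}\label{sec:lower}

In this section $\delta\le1/(20T)$. A restriction of this kind is natural, since $(\varepsilon,\delta)$-LDP allows a user to publish her record with probability $\delta$.

\subsection{Warm-Up: Hiding One Digit Behind Another}

Suppose that $x^\top\theta^*=\Delta_1v_1+\Delta_2v_2$ with $\Delta_2\ll\Delta_1$. Each digit $v_j$ is half the sum of $2k$ secretly chosen signed coordinates of a Boolean context. Up to an additive constant, a link with small ripples of period $2\Delta_1$ adds $a_1\chi_1$ to the mean reward, where $\chi_1=(-1)^{v_1}$. Now tilt the uniform distribution of contexts by the density $1-(\Delta_2/a_1)\chi_1v_2$. Since $\chi_1^2=1$, the density times the mean reward is
\[
\Big(1-\frac{\Delta_2}{a_1}\chi_1v_2\Big)(\Delta_1v_1+\Delta_2v_2+a_1\chi_1)
=\Delta_1v_1+\chi_1\cdot(\text{a quadratic in }v_1,v_2).
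\]
The second digit now occurs only next to $\chi_1$, which is a parity of secret coordinates. Private queries cannot detect such terms until the server knows those coordinates and has told the users. So the first batch reveals nothing about the second digit.

\subsection{One Digit per Batch}

To repeat the cancellation, we need a link that computes the parity of every digit.

\begin{definition}[Ladder]
Let $k\ge2$. A link with $g'\ge1/2$ has a \emph{$(k,R)$-ladder} if there are $\Delta_1,\dots,\Delta_R>0$ and $a_1,\dots,a_R\ge0$ such that $\sum_j(k\Delta_j+2a_j)\le1/2$, both $\Delta_{j+1}\le\Delta_j/2$ and $a_j\ge2k\Delta_{j+1}$ hold for $j<R$, and
\begin{equation}\label{eq:ladder}
g\Big(\sum_{j}\Delta_jv_j\Big)=\sum_{j}\Delta_jv_j+\sum_{j}a_j\big((-1)^{v_j}-1\big)
\qquad\text{for all }v\in\{-k,\dots,k\}^R.
\end{equation}
\end{definition}

Given a ladder and an integer $m$, we define a \emph{hard population} in dimension $d_0=2kRm$. Split $x\in\{\pm1\}^{d_0}$ into groups $x_{j,i}\in\{\pm1\}^m$, where $j\in[R]$ is the level and $i\in[2k]$. The \emph{key} $s$ consists of independent uniform vectors $s_{j,i}\in\{\pm e_1,\dots,\pm e_m\}$, and $s_j$ denotes its part at level $j$. Put
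\[
b_{j,i}=s_{j,i}^\top x_{j,i},\qquad v_j=\frac12\sum_ib_{j,i},\qquad
\chi_j=(-1)^{v_j}=(-1)^k\prod_ib_{j,i},
\]
and
\[
\rho_r=\prod_{j<r}\Big(1-\frac{\Delta_{j+1}}{a_j}\chi_jv_{j+1}\Big),\qquad
f=\sum_j\Delta_jv_j+\sum_ja_j(\chi_j-1).
\]
Let $P_s$ have density $\rho_R(1+4yf)$ with respect to the uniform distribution of $(x,y)\in\{\pm1\}^{d_0}\times\{\pm\frac12\}$. The user's actions are $x/\sqrt{d_0}$, with reward $y$, and $0$, with an independent uniform reward in $\{\pm\frac12\}$. Write $\reg_s(\pi)$ for the expected regret of a policy $\pi$ on one such user.

\begin{lemma}[Hard population]\label{lem:hard}
$P_s$ is a generalized linear model with link $g$ and a parameter of norm at most $d_0\Delta_1$. Moreover:
\begin{enumerate}
\item[(i)] For each $r\in[R]$ there is a distribution $P_s^r$, depending only on $s_1,\dots,s_r$, such that
$\E_{s_r,\dots,s_R}|P_sh-P_s^rh|\le2m^{1-k}$
for all fixed $s_1,\dots,s_{r-1}$ and every fixed function $h$ with $|h|\le1$.
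\item[(ii)] Let $\bar s$ be $s$ with $s_R$ negated, and let $\Gamma=\Delta_R(5k)^{-R}$. Every policy satisfies $\reg_s(\pi)+\reg_{\bar s}(\pi)\ge2\Gamma$.
\end{enumerate}
\end{lemma}

Part (i) limits each batch to one new level of the key, and part (ii) says that low regret requires the last level. The next lemma combines the two. It also allows the hard population to be rare, in which case the early users tell the server nothing about it.

\begin{lemma}[Window lemma]\label{lem:window}
Suppose $m^{k-1}\ge T^3$ and $R\le T$. Draw a uniform key $s$, and then draw records from $\alpha P_s+(1-\alpha)P'$, where $P'$ does not depend on $s$. Let $0\le n<n'\le T$ satisfy $\alpha\sqrt n\le1/100$. For any $(\varepsilon,\delta)$-LDP algorithm, let $N$ count the broadcasts made after user $n+1$ and before user $n'$. Then
\[
\Pr[N\ge R]+\frac{\E_s\Reg_T}{(n'-n)\alpha\Gamma}\ge\frac38 .
\]
\end{lemma}

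The smoothness of the link controls how quickly the scales of our ladders decrease. With only a bounded slope, the ratio $\Delta_{j+1}/\Delta_j$ can be of order $1/k$.

\begin{theorem}\label{thm:rough}
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $1\le M\le T$ be integers, and let $d=2kM\lceil T^{3/(k-1)}\rceil$. There is a link $g\in\cG_1$ such that every $(\varepsilon,\delta)$-LDP algorithm with $M$ batches has, on some instance with two actions per user,
\[
\Reg_T\ge\frac{T}{3d\,(20k)^{2M}}.
\]
\item[(b)] There is one link $g\in\cG_1$, independent of $T$, for which $M=o(\log T/\log\log T)$ batches force worst-case regret $T^{1-o(1)}$ in dimension $O(\log^2T)$.
\end{enumerate}
\end{theorem}

With $q$ bounded derivatives our scales decrease doubly exponentially, which leaves room for about $\log\log T$ levels. We can, however, plant about $\log\log T$ populations of different sizes. Each of them must be learned in its own window of time.

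\begin{theorem}\label{thm:smooth}
For every $q\ge2$ there are a link $g\in\cG_q$ and a constant $c>0$ such that the following holds for all large $T$. Every $(\varepsilon,\delta)$-LDP algorithm with $M$ batches has, on some instance with $d\le\ln^2T$ and at most two actions per user,
\begin{enumerate}
\item[(a)] $\Reg_T\ge T\exp(-\sqrt{\ln T})$ if $M\le c\ln\ln T$;
\item[(b)] $\Reg_T\ge\sqrt T\exp(\frac12\sqrt{\ln T})$ if $M\le c(\ln\ln T)^2$.
\end{enumerate}
For the identity link, the conclusion of (b) holds if $M\le c\ln\ln T$.
\end{theorem}

\section{Generalized Linear Bandits with Optimal Interaction}\label{sec:upper}

\subsection{The Algorithm}

Algorithm \ref{alg} runs in phases. Phase $i$ starts with an estimate $\hat\theta_i$ and a matrix $A_i\succeq\mathrm I$, which define the confidence set
\[
\cK_i=\{\theta:\norm\theta\le1,\ \norm{\theta-\hat\theta_i}_{A_i}\le3\}.
\]
A user with action set $\cX^0=\cX$ computes, for $j=1,\dots,i$,
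\[
\cX^j=\Big\{x\in\cX^{j-1}:x^\top\hat\theta_j+3\norm x_{A_j^{-1}}\ge\max_{x'\in\cX^{j-1}}\big(x'^\top\hat\theta_j-3\norm{x'}_{A_j^{-1}}\big)\Big\}.
\]
Her \emph{width} is $W_i=\max_{x\in\cX^i}\norm x_{A_i^{-1}}\le1$. She draws her action from a distribution $\pi$ on $\cX^i$ such that
\begin{equation}\label{eq:design}
xx^\top\preceq2d\,\E_{x'\sim\pi}[x'x'^\top]\qquad\text{for all }x\in\cX^i.
\end{equation}
Such a distribution exists, even with $d$ in place of $2d$, by the Kiefer--Wolfowitz theorem \cite{kw}. The version with $2d$ can be computed in polynomial time.

Within a phase we drop the index $i$, and $\E$ refers to a fresh user who follows this policy. Ratios with $W=0$ are taken to be zero. The first batch of the phase estimates $H=\E[xx^\top/W]$ and produces a matrix $V$ that approximates $H+\lambda A$, where $\lambda$ is the accuracy of one batch. The remaining batches look for $\theta\in\cK$ with $\norm{\theta-\theta^*}_V^2=O(\lambda)$.

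A \emph{step from $\theta\in\cK$ with slope $\psi$} uses one batch to compute an estimate $\hat b$ of
\[
b=\E\Big[\frac{x\,(g(x^\top\theta)-y)}{\psi(x)\,W}\Big].
\]
It returns the projection of $\theta-V^{-1}\hat b$ onto $\cK$ in the norm $\norm\cdot_V$. A \emph{damped} step has $\psi=G$, and a \emph{Newton} step has $\psi(x)=g'(x^\top\theta)$.

For $H$ and $b$, users report $A^{-1/2}xx^\top A^{-1/2}/W$ and $A^{-1/2}x(g(x^\top\theta)-y)/(\psi(x)W)$ respectively. Every statistic in this section has norm bounded by a known constant. It is divided by that constant and sent through the Gaussian mechanism. The server averages the reports, undoes the scaling, and symmetrizes its estimate $\hat H$ of $H$.

\begin{algorithm}[t]
\caption{Batched Generalized Linear Bandits with LDP}\label{alg}
\textbf{Input:} link $g$ and its class, exponent $\gamma\in[1/2,1)$, $T,\varepsilon,\delta$, large constants $C_0,C_1,C_2$\\
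\textbf{Initialize:} $\hat\theta_0=0$, $A_0=\mathrm I$\\
\textbf{Notations:} $\beta_i=\frac12(\frac34)^i$, $n_i=\lceil T^{1-\beta_i}\rceil$, $\Lambda=C_0\sigma\sqrt d\ln^2T$, $\lambda_i=\Lambda/\sqrt{n_i}$, and $i_*$ is the least $i\ge0$ with $T^{1/2+\beta_i}\le\sqrt{2d}\,T^\gamma$\\
\For{$i=0,\dots,i_*-1$, with $n_i$ users per batch, while users remain}{
\textbf{Each user:} plays according to \eqref{eq:design} and reports the requested statistic privately\\
\textbf{The server:} obtains $\hat H$ from one batch and sets $V=\hat H+2\lambda_iA_i$ (or $V=\lambda_iA_i$ if $\hat H\succeq-\lambda_iA_i$ fails)\\
For $\cG_1$: takes $\lceil C_2\beta_i\ln T\rceil$ damped steps, starting from $\hat\theta_i$\\
For $\cG_q$ or $\cG_\an$: computes a pilot estimate (Lemma \ref{lem:pilot}) and takes one Newton step from it\\
Calls the result $\hat\theta_{i+1}$ and sets $A_{i+1}=\mathrm I+V/(C_1\lambda_i)$
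}
All remaining users form one batch, play any action in $\cX^{i_*}$ and report nothing
\end{algorithm}

\subsection{Pilot Estimates and Guarantees}\label{sec:pilot}

Write $|u|_p=(\E|x^\top u|^p)^{1/p}$. One Newton step completes a phase if it starts from a point with $|\theta-\theta^*|_2^2=O(\lambda)$. The difficulty is to reach such a point quickly. The usual proof of quadratic convergence needs the error to be small on every context, and this can fail on rare ones.

We work with moments instead. Squaring an error of size $\lambda^{1/(2p)}$ in $L_{2p}$ gives an error of size $\lambda^{1/p}$ in $L_p$. For $p\approx\log T$, the bound $|\theta-\theta^*|_p=O(\lambda^{1/p})$ is trivially true. We show that $O(1)$ batches can halve $p$ while preserving this bound.

\begin{lemma}[Pilot estimate]\label{lem:pilot}
Suppose $\theta^*\in\cK$. The server can find $\theta\in\cK$ with $|\theta-\theta^*|_2^2=O(\lambda)$ using $O(\log\log T)$ batches if $g\in\cG_2$, and using one batch if $g\in\cG_\an$. The failure probability is at most $T^{-2}$ per batch.
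\end{lemma}

\begin{theorem}\label{thm:privacy}
Every message sent in Algorithm \ref{alg} is $(\varepsilon,\delta)$-LDP.
\end{theorem}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} has $\Reg_T=\tilde O(d^3T^\gamma/\varepsilon)$. It uses $O(\log T)$ batches for $\cG_1$, $O(1+i_*\log\log T)$ batches for $\cG_q$, and $O(1+i_*)$ batches for $\cG_\an$. Here $i_*=O(\log\log T)$ always, and $i_*=O(1)$ for fixed $\gamma>1/2$.
\end{theorem}

The version for $\cG_1$ runs in polynomial time, with messages of at most $d^2$ numbers. The pilot estimates use tensors of order $O(\log T)$ and unrestricted computation, so the other two versions are information-theoretic.

\begin{corollary}\label{cor:table}
For each LDP entry $\Theta(h(T))$ of Table \ref{tab}, the class attains the stated exponent with $O(h(T))$ batches, and every $M(T)$ with which it attains that exponent is $\Omega(h(T))$.
\end{corollary}

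\section{Conclusions}

Under local privacy, the smoothness of the link decides how much interaction a generalized linear bandit needs. For $\sqrt T$ regret, the three classes studied here require $\log\log T$, $(\log\log T)^2$ and $\log T$ batches, up to constant factors. Our lower bounds are worst-case statements over each class, and the hard links are built for the purpose. It remains open to find the batch complexity of particular non-smooth links such as the leaky ReLU, to make the pilot estimates efficient, and to optimize the dependence on $d$.

\medskip\noindent\textbf{Broader Impact}\\
These are theoretical results. They suggest that a private system which can seldom update its clients benefits from an analytic reward model.

\appendix
\section*{Appendix}

\section{Omitted Proofs in Section 3}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Every factor of $\rho_r$ lies in $[1/2,3/2]$, because $a_j\ge2k\Delta_{j+1}$. Each $v_j$ has mean zero under the uniform distribution. Integrating out levels $r,r-1,\dots,2$ in turn shows that $\rho_r$ is a probability density. Since $|f|\le1/2$, $P_s$ is a distribution, with $\E[y\mid x]=f$ and $|y-f|\le1$.

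Let $\theta_s$ have the block $\frac12\sqrt{d_0}\,\Delta_js_{j,i}$ in group $(j,i)$. Then $x^\top\theta_s/\sqrt{d_0}=\sum_j\Delta_jv_j$. By \eqref{eq:ladder}, $f=g(x^\top\theta_s/\sqrt{d_0})$ and $g(0)=0$, so the model is exact for both actions. Also $\norm{\theta_s}^2=\frac12d_0k\sum_j\Delta_j^2\le d_0^2\Delta_1^2$.

\emph{Part (i): the distributions $P_s^r$.} In the formula $\nu=\rho_R(1+4yf)$, treat $\chi_r,\dots,\chi_R$ as free signs, unrelated to $x$. The formula is nonnegative for every choice of these signs. Let $\nu_r$ be its average over them. Under this averaging,
\[
\rho_R\mapsto\rho_r,\qquad
\rho_Ra_j\chi_j\mapsto-\rho_r\Delta_{j+1}v_{j+1}\quad(r\le j<R),\qquad
\rho_R\chi_R\mapsto0 .
\]
All digits after the $r$-th therefore cancel, and
\[
\nu_r=\rho_r\Big(1+4y\Big[\sum_{j\le r}\Delta_jv_j+\sum_{j<r}a_j\chi_j-\sum_{j\le R}a_j\Big]\Big).
\]
This is a probability density that involves only $s_1,\dots,s_r$. It defines $P_s^r$.

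Expand $\nu$ in the free signs. Then $\nu-\nu_r=\sum_Jc_J\prod_{j\in J}\chi_j$, where $J$ ranges over the nonempty subsets of $\{r,\dots,R\}$. Each $c_J$ has degree at most two in each of $v_r,\dots,v_R$, with coefficients depending on $y$ and on levels $j<r$. Substitute $\chi_j=(-1)^k\prod_ib_{j,i}$ and reduce using $b_{j,i}^2=1$. Every resulting monomial contains at least $2k-2$ bits from levels $j\ge r$.

\emph{Part (i): the bound.} Fix $y$ and the coordinates of $x$ at levels $j<r$. Index the remaining groups by $u$, and write $s_u=\tau_ue_{l_u}$ with $\tau_u=\pm1$. We have
\[
\nu-\nu_r=\sum_{|S|\ge2k-2}w_S\prod_{u\in S}b_u,\qquad |w_S|\le w:=\E_b|\nu-\nu_r|,
\]
where $\E_b$ averages over the remaining bits. Let $\hat h$ denote the Fourier coefficients of $h$ in the remaining coordinates of $x$. The uniform average of $(\nu-\nu_r)h$ over those coordinates is
\[
Z=\sum_Sw_S\Big(\prod_{u\in S}\tau_u\Big)\hat h\big(\{(u,l_u):u\in S\}\big).
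\]
Averaging over the signs $\tau_u$ removes the cross terms of $Z^2$. Averaging over the positions $l_u$ and using Parseval's identity gives
\[
\E Z^2=\sum_Sw_S^2\,m^{-|S|}\sum_{l\in[m]^S}\hat h\big(\{(u,l_u):u\in S\}\big)^2\le w^2m^{2-2k}.
\]
So $\E|Z|\le wm^{1-k}$. The average of $w$ over the variables we fixed is the $L_1$ distance between two densities, which is at most $2$. The triangle inequality now gives (i).

\emph{Part (ii).} Consider the contexts with $v_1=\dots=v_{R-1}=0$ and $v_R\ne0$. They form the same set for $s$ and $\bar s$, and its uniform measure is at least $\frac12(2k+1)^{1-R}$. Both context densities are at least $2^{1-R}$. On this set the two keys have different optimal actions, and both gaps are at least $\Delta_R/2$. Hence
\[
\reg_s(\pi)+\reg_{\bar s}(\pi)\ge\tfrac14\Delta_R(4k+2)^{1-R}\ge2\Gamma,
\]
where the last step uses $k\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
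It suffices to treat each value of the server's randomness separately. We regard a hard user's reward for action $0$ as internal randomness of her channel.

\emph{Bounded channels.} For a channel $Q$, let $Q_0$ be the law of its message when the record has law $P'$. Privacy gives $Q_z(U)\le eQ_0(U)+\delta$. So the measure $\min(Q_z,eQ_0)$ has mass $1-\delta_z$ with $\delta_z\le\delta$. For users from the hard population, replace $Q_z$ by $\min(Q_z,eQ_0)+\delta_zQ_0$. This changes the law of the transcript by at most $T\delta$ in total variation. The new channel has a density $\kappa_o(z)\in[0,4]$ at message $o$, with respect to $Q_0$. A user's message then has density $1-\alpha+\alpha P_s\kappa_o$.

\emph{A simulated process.} Stage $1$ begins with user $n+1$, and each later broadcast begins a new stage. Let $\omega$ be the transcript, stopped when stage $R$ begins or when user $n'$ is about to act, whichever comes first. For $n<t\le n'$, let $\pi_t(\omega)$ be the policy that user $t$ follows if no broadcast is made after $\omega$ ends.

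In the simulated process, the first $n$ messages are drawn from their respective laws $Q_0$. Messages in stage $r<R$ have density $1-\alpha+\alpha P_s^r\kappa_o$. Thus the law of the simulated transcript up to the start of stage $r$ depends only on $s_1,\dots,s_{r-1}$.

We compare the laws of $(s,\omega)$ in the two processes. For each of the first $n$ messages, the conditional $\chi^2$-divergence from $Q_0$ is
\[
\alpha^2\int(P_s\kappa_o-1)^2\,Q_0(do)\le3\alpha^2 .
\]
By the chain rule for relative entropy and Pinsker's inequality, these messages contribute at most $2\alpha\sqrt n$ to the total variation distance.

Couple the later messages one at a time. If the processes agree so far and user $t$ is in stage $r$, the probability that they disagree on her message is
\[
\frac\alpha2\int|P_s\kappa_o-P_s^r\kappa_o|\,Q_0(do).
\]
Here the channel is the one assigned to user $t$ when stage $r$ began. To bound the total, take expectations in the simulated process, and charge this amount for every $t$ and every stage $r$ that has begun by time $t$, whether or not it has already ended. Given $s_1,\dots,s_{r-1}$ and the transcript at the start of stage $r$, the channel is fixed and $s_r,\dots,s_R$ are uniform. By Lemma \ref{lem:hard}(i), each charge has expectation at most $4m^{1-k}\le4T^{-3}$. The distance between the original and simulated processes is therefore at most
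\[
T\delta+2\alpha\sqrt n+4RT^{-2}\le0.05+0.02+0.04<1/8 .
\]

\emph{Regret.} Put $Y(s,\omega)=\alpha\sum_{n<t\le n'}\reg_s(\pi_t(\omega))$ and $y_0=(n'-n)\alpha\Gamma$. Lemma \ref{lem:hard}(ii) gives $Y(s,\omega)+Y(\bar s,\omega)\ge2y_0$. In the simulation, $(s,\omega)$ and $(\bar s,\omega)$ have the same law. So $Y\ge y_0$ has probability at least $1/2$ there, and at least $3/8$ in the original process.

If $N<R$, the policies $\pi_t(\omega)$ are the ones actually used. Then $Y$ is at most the sum, over all users, of the conditional expected regret given the key and the past. This sum is nonnegative and has mean $\E_s\Reg_T$. Markov's inequality gives $3/8\le\Pr[N\ge R]+\E_s\Reg_T/y_0$.
\end{proof}

Taking $\alpha=1$, $n=0$, $n'=T$ and any $P'$ in Lemma \ref{lem:window} shows that
\begin{equation}\label{eq:single}
M\le R\quad\Longrightarrow\quad\max_s\Reg_T\ge\tfrac38T\Gamma .
\end{equation}
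It remains to construct links with long ladders.

\begin{lemma}[Links with ladders]\label{lem:link}
Let $2\le k_1\le k_2\le\cdots$ be integers. Let $\Delta_1,\Delta_2,\ldots>0$ satisfy $k_1\Delta_1\le1/8$ and $a_j:=2k_{j+1}\Delta_{j+1}\le\Delta_j/40$. For each finite depth $J$ there is an infinitely differentiable link $g$ such that:
\begin{enumerate}
\item[(i)] $g(0)=0$ and $1/2\le g'\le3/2$, and $|g^{(l)}|\le c_l\sup_ja_j\Delta_j^{-l}$ for $l\ge2$, where $c_l$ depends only on $l$;
\item[(ii)] whenever $j_0+R\le J$ and $2\le k\le k_{j_0+1}$, levels $j_0+1,\dots,j_0+R$ form a $(k,R)$-ladder.
\end{enumerate}
If $a_j\Delta_j^{-q}\to0$ for some $q\ge1$, the same holds for $J=\infty$, with $g\in C^q$ and $l\le q$.
\end{lemma}

\begin{proof}
Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$, equals $1$ on $[-\frac14,\frac14]$, and has $|\varphi'|\le10$. A \emph{level-$j$ center} is a point $\sum_{i\le j}\Delta_iv_i$ with integers $|v_i|\le k_i$. Define
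\[
g(t)=t+\sum_{j\le J}\phi_j(t),\qquad
\phi_j(t)=-2a_j\sum_{c}\varphi\Big(\frac{t-c}{\Delta_j}\Big),
\]
where $c$ ranges over the level-$j$ centers with $v_j$ odd. The hypotheses give
\begin{equation}\label{eq:tail}
\sum_{i>j}k_i\Delta_i\le\frac1{80}\sum_{i\ge j}\Delta_i\le\frac{\Delta_j}{40}.
\end{equation}
Looking at the first digit in which they differ, we see that level-$j$ centers with different digits are at least $\Delta_j$ apart. So the bumps of $\phi_j$ have disjoint supports. Within distance $\Delta_j/4$ of any level-$j$ center, $\phi_j$ equals the constant $a_j((-1)^{v_j}-1)$.

By \eqref{eq:tail}, every deeper bump is supported inside one of these flat intervals. At any point, therefore, at most one $\phi_j$ has a nonzero $l$-th derivative, and that derivative is at most $2a_j\Delta_j^{-l}\norm{\varphi^{(l)}}_\infty$ in absolute value. This proves the derivative bounds in (i), and also convergence in $C^q$ when $a_j\Delta_j^{-q}\to0$.

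For a finitely supported digit sequence, $t=\sum_j\Delta_jv_j$ lies within $\Delta_j/40$ of its level-$j$ truncation. Hence $g(t)=t+\sum_{j\le J}a_j((-1)^{v_j}-1)$. Zero digits contribute nothing, which gives \eqref{eq:ladder} and $g(0)=0$. Finally, \eqref{eq:tail} gives $\sum_j(k_j\Delta_j+2a_j)\le\frac18+\frac{\Delta_1}{8}<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
(a) Take $k_j=k$, $\Delta_j=(80k)^{-j}$, $R=M$ and $m=\lceil T^{3/(k-1)}\rceil$, so that $d_0=d$. Let $j_0\ge0$ be minimal with $\Delta_{j_0+1}\le1/d$, and apply Lemma \ref{lem:link} with $J=j_0+M$. The link lies in $\cG_1$, and the parameter has norm at most $1$. Since $\Delta_{j_0+M}\ge(80k)^{-M}/d$, we have $\Gamma\ge(20k)^{-2M}/d$. Now use \eqref{eq:single}.

(b) Take $k_j=(j+1)^2$, $\Delta_0=1$ and $\Delta_j=\Delta_{j-1}/(80(j+1)^3)$. Then $a_j/\Delta_j=1/(40(j+2))\to0$, so $J=\infty$ gives a fixed link in $\cG_1$. Given $T$ and $M\le\ln T$, let
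\[
m=2,\qquad k=\lceil3\log_2T\rceil+1,\qquad R=M,\qquad j_0=\lceil\sqrt k\rceil .
\]
Then $k\le k_{j_0+1}$ and $d=4kM=O(\log^2T)$. For large $T$ we have $\Delta_{j_0+1}\le1/d$. Moreover $\ln(1/\Gamma)=O((M+\sqrt{\log T})\log\log T)$, which is $o(\log T)$ under the assumption on $M$. Again use \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $1/\Delta_0$ be a large integer depending on $q$. Set $\Delta_j=\Delta_{j-1}^{q+2}$ and $k_j=1/\Delta_{j-1}$. Then $a_j=2\Delta_j^{q+1}$, so Lemma \ref{lem:link} with $J=\infty$ gives a fixed link in $\cG_q$. Put $\ell=\ln T$ and
\[
m=2,\qquad k=\lceil3\log_2T\rceil+1,\qquad
R=j_0=\Big\lfloor\frac{\ln\ell}{6\ln(q+2)}\Big\rfloor,\qquad
K=\Big\lfloor\frac{\ln\ell}{2\ln5}\Big\rfloor,\qquad d=4kRK .
\]
We have $\ln(1/\Delta_{j_0})=\Theta(\ell^{1/6})$ and $\ln(1/\Delta_{j_0+R})=O(\ell^{1/3})$. For large $T$ it follows that $d\le\ell^2$, $k\le k_{j_0+1}$, $\Delta_{j_0+1}\le1/d$ and $\Gamma\ge\exp(-O(\ell^{1/3}))$. Part (a) follows from \eqref{eq:single}.

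For (b), place $K$ hard populations with independent keys on disjoint blocks of coordinates. The concatenated parameter has norm at most $\sqrt Kd_0\Delta_{j_0+1}\le1$. Define
\[
u_i=5^{-i}\ell,\qquad t_i=\lfloor Te^{-u_i}\rfloor\quad(0\le i\le K),\qquad
\alpha_i=e^{2u_i}/\sqrt T\quad(1\le i\le K).
\]
Population $i$ has mass $\alpha_i\le T^{-1/10}$. These masses sum to less than $1$ for large $T$, and the remaining users have the single action $0$. Since $u_i\ge\sqrt\ell$ and $u_{i-1}=5u_i$, for large $T$ we have
\[
\alpha_i\sqrt{t_{i-1}}\le e^{-u_i/2}\le\frac1{100},\qquad
(t_i-t_{i-1})\alpha_i\Gamma\ge\frac12\sqrt T\,e^{u_i}\Gamma\ge8\sqrt T\,e^{\sqrt\ell/2}.
\]
Suppose that the regret is below $\sqrt Te^{\sqrt\ell/2}$ for every choice of keys. Apply Lemma \ref{lem:window} to population $i$ with $(n,n')=(t_{i-1},t_i)$, conditionally on the other keys, and then average over those keys. The number $N_i$ of broadcasts in this window satisfies $\Pr[N_i\ge R]\ge1/4$. The windows are disjoint, so
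\[
M\ge\sum_{i=1}^K\E N_i\ge KR/4=\Omega((\ln\ln T)^2).
\]

The identity link has a $(k,1)$-ladder with $a_1=0$ and $\Delta_1=1/d$, where now $d=4kK$. Then $\Gamma=1/(5kd)$, and the same argument gives $M\ge K/4$.
\end{proof}

\section{Omitted Proofs in Section 4}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
Whatever the earlier messages were, $V\succ0$ and $A\succeq\mathrm I$. So every played action satisfies $\norm{A^{-1/2}x}\le W\le1$. The statistic for $H$ has Frobenius norm at most $1$, and the statistic for $b$ has norm at most $(2G+1)/\mu$. The pilot statistics, defined in the proof of Lemma \ref{lem:pilot}, are also bounded by known constants on every record. Each user sends at most one normalized statistic, through the Gaussian mechanism. The privacy inequality holds for any two values of that statistic, so it survives averaging over the random action.
\end{proof}

The regret analysis rests on Lemma \ref{lem:pilot} and the following two lemmas.

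\begin{lemma}[Accuracy of one batch]\label{lem:batch}
Let $\hat F$ be the average of $n$ Gaussian-mechanism reports of a statistic $F$ with $\norm F\le1$. Let $h$ be defined on a subset of the ball of radius $2$ in $\mathbb R^{2d}$, with norm and Lipschitz constant at most $B$. With probability at least $1-T^{-2}$,
\[
\sup_u|\langle\hat F-\E F,h(u)\rangle|=O\big(B\sigma\sqrt{(d+\ln T)/n}\big).
\]
The bound does not depend on the dimension of $F$.
\end{lemma}

\begin{proof}
The sampling error has expected norm at most $n^{-1/2}$. By the bounded differences inequality, its norm is $O(\sqrt{\ln T/n})$ with probability at least $1-T^{-2}/2$. The averaged noise is $\sigma Z/\sqrt n$ for a standard Gaussian vector $Z$. Comparing with the process $B\langle Z',u\rangle$, where $Z'$ is standard Gaussian in $\mathbb R^{2d}$, the Sudakov--Fernique inequality gives $\E\sup_u\langle Z,h(u)\rangle\le2B\sqrt{2d}$. This supremum is $B$-Lipschitz in $Z$. Gaussian concentration, applied to $h$ and to $-h$, completes the proof.
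\end{proof}

Every application below has $B=O(\log T)$. For $C_0$ large enough, the error is thus at most $\lambda$, and in that case we call the batch \emph{accurate}. Taking $h(u)=uu^\top$ and $h(u)=u$ on the unit ball, we see that accurate batches give
\begin{equation}\label{eq:acc}
H+\lambda A\preceq V\preceq H+3\lambda A,\qquad\norm{\hat b-b}_{A^{-1}}\le\lambda .
\end{equation}
Note also that $\lambda\ge T^{-1/2}$.

\begin{lemma}[One step]\label{lem:step}
Assume $\theta,\theta^*\in\cK$ and \eqref{eq:acc}. Let $e=\theta-\theta^*$, and let $e^+$ be the error after a step from $\theta$. A damped step gives
\[
\norm{e^+}_V\le(1-\mu/G)\norm e_V+12\sqrt\lambda .
\]
If $g\in\cG_2$, a Newton step gives $\norm{e^+}_V\le(2L/\mu)|e|_2+12\sqrt\lambda$.
\end{lemma}

\begin{proof}
Put $r(x)=(g(x^\top\theta)-g(x^\top\theta^*))/\psi(x)-x^\top e$, so that $b=He+\E[xr/W]$. Projection onto $\cK$ does not increase the distance to $\theta^*$. Hence
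\[
\norm{e^+}_V\le\norm{(V-H)e}_{V^{-1}}+\norm{\E[xr/W]}_{V^{-1}}+\norm{\hat b-b}_{V^{-1}} .
\]
Since $0\preceq V-H\preceq V$ and $\norm e_A\le6$, the square of the first term is at most $e^\top(V-H)e\le108\lambda$. The third term is at most $\sqrt\lambda$. By the Cauchy--Schwarz inequality and $H\preceq V$, the second term is at most $(\E[r^2/W])^{1/2}$.

For a damped step, $|r|\le(1-\mu/G)|x^\top e|$, so the second term is at most $(1-\mu/G)\norm e_H$. For a Newton step, $|r|\le\frac L{2\mu}(x^\top e)^2$. We also have $|x^\top e|\le\min(2,6W)$, and so $(x^\top e)^2\le12W$. Therefore $r^2/W\le3(L/\mu)^2(x^\top e)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We show that the conclusion holds whenever all batches are accurate.

\emph{Analytic links.} Let $\Phi(t)=\int_0^tg=\sum_{j\ge1}c_jt^j$. Cauchy's estimate gives $|c_j|\le2L\,2^{-j}$. The loss $\mathcal L(\theta)=\E[\Phi(x^\top\theta)-y\,x^\top\theta]$ satisfies
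\[
\mathcal L(\theta)-\mathcal L(\theta^*)\ge\frac\mu2|\theta-\theta^*|_2^2 .
\]
Let $J=\lceil\log_2T\rceil$. Up to a uniform error $O(1/T)$, we have $\mathcal L(\theta)=\langle\E F,h(\theta)\rangle$, where
\[
F=\big((2^{-j/2}x^{\otimes j})_{j\le J},\ yx\big),\qquad
h(\theta)=\big((2^{j/2}c_j\theta^{\otimes j})_{j\le J},\ -\theta\big).
\]
The norms of $F$ and $h$ and the Lipschitz constant of $h$ are $O(1)$. One batch therefore estimates $\mathcal L$ uniformly on $\cK$ to within $O(\lambda)$. A minimizer of the estimate over $\cK$ has the required accuracy.

\emph{Links in $\cG_2$: a local model.} Since $g'$ is $L$-Lipschitz, integrating a Bernstein approximation of $g'$ gives a polynomial $P$ with $P(0)=g(0)$ and $|P'-g'|\le\mu/24$ on $[-1,1]$. Its degree and coefficients are $O(1)$. Put $\zeta=g-P$ and
\[
g_s(t)=P(t)+\zeta(s)+\zeta'(s)(t-s).
\]
For $s,t\in[-1,1]$ and a constant $C_3$, we have
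\begin{equation}\label{eq:model}
g_s'(t)\ge\tfrac34\mu,\qquad
|g_s(t)-g(t)|\le\min\big\{\tfrac\mu{12}|t-s|,\ C_3(t-s)^2\big\}.
\end{equation}

\emph{An update of order $p$.} Let $\theta_0\in\cK$ be the current estimate, and let $p=O(\log T)$ be a positive even integer. On $\cK\times\cK$ define
\[
\Psi(\theta,\theta')=\E\Big[\big(g_{x^\top\theta_0}(x^\top\theta)-y\big)\big(x^\top(\theta-\theta')\big)^{p-1}\Big]-\frac\mu4|\theta-\theta'|_p^p .
\]
This is a sum of $O(1)$ terms of the form
\[
\big\langle\E[c(x,y)\,x^{\otimes(j+l)}],\ \theta^{\otimes j}\otimes(\theta-\theta')^{\otimes l}\big\rangle,
\qquad j=O(1),\quad l\in\{p-1,p\}.
\]
The coefficients $c(x,y)$ are $O(1)$ in absolute value, and the user can compute them from $\theta_0$. She reports the concatenation of the tensors $c(x,y)x^{\otimes(j+l)}$, which has norm $O(1)$. After division by $2^p$, the tensors on the right have norm $O(1)$ and Lipschitz constant $O(p)$. By Lemma \ref{lem:batch}, one batch gives $\hat\Psi$ with $\sup|\hat\Psi-\Psi|\le2^p\lambda$. The update returns
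\[
\theta^+\in\arg\min_{\theta\in\cK}\ \max_{\theta'\in\cK}\hat\Psi(\theta,\theta').
\]

Let $\xi$ be the $L_p$ norm of $g_{x^\top\theta_0}(x^\top\theta^*)-g(x^\top\theta^*)$, and put $S=\frac\mu4(4\xi/\mu)^p$. For every $a\ge0$ we have $\xi a^{p-1}-\frac\mu4a^p\le S$, because the left side is positive only when $a<4\xi/\mu$. H\"older's inequality therefore gives $\Psi(\theta^*,\theta')\le S$ for all $\theta'$. By the definition of $\theta^+$,
\[
\Psi(\theta^+,\theta^*)\le S+2^{p+1}\lambda .
\]
Now let $a=|\theta^+-\theta^*|_p$. The slope bound in \eqref{eq:model} and H\"older's inequality give
\[
\Psi(\theta^+,\theta^*)\ge\frac\mu2a^p-\xi a^{p-1}\ge\frac\mu4a^p-S .
\]
Combining the two bounds, $a^p\le2(4\xi/\mu)^p+(8/\mu)2^p\lambda$. So $a\le6\xi/\mu+C_4\lambda^{1/p}$, where $C_4=2\sqrt{8/\mu}\ge8$. The second part of \eqref{eq:model} then yields
\begin{equation}\label{eq:update}
|\theta^+-\theta^*|_p\le\min\Big\{\frac12|\theta_0-\theta^*|_p,\ \frac{6C_3}\mu|\theta_0-\theta^*|_{2p}^2\Big\}+C_4\lambda^{1/p}.
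\end{equation}

\emph{Halving the order.} Say that $\theta$ is good for $p$ if $|\theta-\theta^*|_p\le3C_4\lambda^{1/p}$. Let $p_0$ be the least power of two that is at least $\log_2T$. Then $\lambda^{1/p_0}\ge1/2$, so every point of $\cK$ is good for $p_0$.

Suppose that the current estimate is good for $2p$. By the quadratic bound in \eqref{eq:update}, one update of order $p$ brings the $L_p$ error below $(54C_3C_4^2/\mu+C_4)\lambda^{1/p}$. By the linear bound, each further update of order $p$ at least halves the excess of this error over $2C_4\lambda^{1/p}$. After a constant number of updates, independent of $p$, the estimate is good for $p$. Going from $p_0$ down to $2$ takes $O(\log\log T)$ batches.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All completed batches are accurate with probability at least $1-1/T$. Users who arrive after an inaccurate batch therefore contribute $O(1)$ to the regret, and we consider the others. Let $w_i=\E W_i$ and $D=2C_1d^2\Lambda\ge1$. We prove by induction that
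\begin{equation}\label{eq:inv}
\theta^*\in\cK_i,\qquad w_i\le D\,T^{-1/2+\beta_i}.
\end{equation}
Both statements hold for $i=0$. Assume them for some $i<i_*$.

\emph{Estimation.} We claim that $\norm{\hat\theta_{i+1}-\theta^*}_V^2\le C_1\lambda_i$ when $C_1$ is large enough. For $\cG_q$ and $\cG_\an$, this follows from Lemmas \ref{lem:pilot} and \ref{lem:step}. For $\cG_1$, we have $|x^\top(\hat\theta_i-\theta^*)|\le3W_i$ for every played action. So
\[
\norm{\hat\theta_i-\theta^*}_V^2\le9w_i+27\lambda_i=O(d^2T^{\beta_i/2})\,\lambda_i .
\]
Since $i<i_*$ and $\gamma\ge1/2$, we have $T^{\beta_i}>\sqrt{2d}$. The logarithm of the factor multiplying $\lambda_i$ is thus $O(\beta_i\ln T)$. For $C_2$ large enough, Lemma \ref{lem:step} shows that the damped steps reduce the error to at most $(1+12G/\mu)\sqrt{\lambda_i}$. This proves the claim. Consequently $\norm{\hat\theta_{i+1}-\theta^*}_{A_{i+1}}^2\le4+1$, and $\theta^*\in\cK_{i+1}$.

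\emph{Widths.} By $\cX^{i+1}\subseteq\cX^i$ and \eqref{eq:design}, we have $W_{i+1}^2\le2d\,\E_{x\sim\pi}\norm x_{A_{i+1}^{-1}}^2$, where $\pi$ is the user's distribution in phase $i$. Since $A_{i+1}\succeq H/(C_1\lambda_i)$,
\[
\E[W_{i+1}^2/W_i]\le2d\,\mathrm{tr}(A_{i+1}^{-1}H)\le2C_1d^2\lambda_i=D/\sqrt{n_i}.
\]
The Cauchy--Schwarz inequality gives
\[
w_{i+1}^2\le w_iD/\sqrt{n_i}\le D^2T^{-1+3\beta_i/2}=D^2T^{-1+2\beta_{i+1}},
\]
which completes the induction.

\emph{Regret.} By \eqref{eq:inv}, an optimal action $x_*$ is never eliminated. Every $x\in\cX^i$ satisfies
\[
(x_*-x)^\top\theta^*\le6\norm{x_*}_{A_i^{-1}}+6\norm x_{A_i^{-1}}\le12W_i .
\]
A batch in phase $i<i_*$ thus costs at most $12Gn_iw_i\le24GD\sqrt T$. The last batch costs at most $12GTw_{i_*}\le12GD\sqrt{2d}\,T^\gamma$. Since $D=\tilde O(d^{5/2}/\varepsilon)$, the regret bound follows from the batch counts below, all of which are $O(\log T)$.

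\emph{Batches.} For $i<i_*$ we have $\beta_i\ln T>\ln\sqrt2$ and $\beta_i>\gamma-1/2$. These inequalities give the two bounds on $i_*$. For $\cG_1$, phase $i$ uses $O(\beta_i\ln T)$ batches, and $\sum_i\beta_i\le2$. For the other classes, a phase uses two batches besides those of Lemma \ref{lem:pilot}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:table}]
The upper bounds follow from Theorems \ref{thm:privacy} and \ref{thm:upper}. The lower bounds for $\cG_q$ and $\cG_\an$ follow from Theorem \ref{thm:smooth}, because the identity link lies in $\cG_\an$ and $(d\ln T)^C=\exp(o(\sqrt{\ln T}))$ when $d\le\ln^2T$.

Suppose that $\cG_1$ attains $\gamma<1$ with $M=M(T)$ batches and constant $C$. We may assume $M\le\ln T$. Fix $k$ with $3(C+1)/(k-1)\le(1-\gamma)/2$. In Theorem \ref{thm:rough}(a) we then have $d^{C+1}\le T^{(1-\gamma)/2+o(1)}$. Comparing the two regret bounds gives $(20k)^{2M}\ge T^{(1-\gamma)/2-o(1)}$, so $M=\Omega(\log T)$.
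\end{proof}

\section{Discussion about the Non-private Baseline}

We verify the last row of Table \ref{tab} for all of $\cG_1$. If users send their raw data, one batch per phase is enough. The server forms $\hat H$ from that batch and minimizes over $\cK$ the empirical version of
\[
\E\Big[\frac{\Phi(x^\top\theta)-\Phi(x^\top\hat\theta_i)-y\,x^\top(\theta-\hat\theta_i)}{W}\Big],\qquad\Phi'=g .
\]
The integrand vanishes at $\hat\theta_i$ and is $O(1)$-Lipschitz in $\norm\cdot_A$. Hoeffding's inequality and a net of $\cK$ give uniform error at most $\lambda$ with probability at least $1-T^{-2}$. The population objective exceeds its value at $\theta^*$ by at least $\frac\mu2\norm{\theta-\theta^*}_H^2$. So the minimizer satisfies $\norm{\theta-\theta^*}_V^2=O(\lambda)$, and the proof of Theorem \ref{thm:upper} applies with $i_*+1$ batches.

\end{document}
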